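# The Extreme Value Index from Many Samples of Fixed Size with Unknown Locations and Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent samples of a fixed size $m\ge3$ are drawn from one distribution, and that each is observed after its own unknown change of location and scale. We determine the minimax rate for estimating a nonzero extreme value index $\gamma$ from such data. The density is assumed to be smooth, to have a right tail of power type with known second-order exponent $\beta$, and to satisfy a condition on the left tail. The rate is $n^{-\beta/(2\beta+\kappa)}$, where $\kappa=\max\{1,2-(m-2)\gamma\}$ for $\gamma>0$ and $\kappa=\max\{2,4+\gamma\}$ for $\gamma<0$, with $n/\log n$ in place of $n$ at the two break points. It is attained by explicit estimators of generalized Pickands type. These need the sign of $\gamma$ as an input only if $m=3$. In that case the sign is not identifiable in general: we prove that the Pickands ratio of three observations has the same law under the Student-$t_\nu$ and the Beta$(\nu/2,\nu/2)$ distributions.

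*AMS Subject Classification:* primary 62G32; secondary 62G05, 62G20, 62E10

*Keywords:* Pickands estimator; Extreme value index; Incidental parameters; Minimax rate; Regional frequency analysis

## 1 Introduction

The extreme value index $\gamma$ of a distribution function (d.f.) $F$ is normally estimated from the top order statistics of one long sample. Here it is estimated from many samples of fixed size, as small as three or four, each with its own unknown location and scale. No sample is long enough to have a tail, and observations from different samples cannot be compared. Nevertheless, for smooth densities and $\gamma\ne0$, the index can be estimated at a polynomial rate, and we find the best one.

Recall that $F$ has index $\gamma$ if its normalized sample maxima converge weakly to $\exp\{-(1+\gamma x)^{-1/\gamma}\}$. Segers (2005) embedded the estimator of Pickands (1975) in a family obtained by integrating log-spacings against a signed measure $\lambda$ on $(0,1]$ with
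$$\int\lambda(dt)=0,\qquad \int\log(1/t)\,\lambda(dt)=1. \tag{1.1}$$
For one sample of size $n$ and second-order parameter $\rho=-\beta<0$, such estimators attain the rate $n^{-\beta/(2\beta+1)}$, which is optimal (Hall and Welsh, 1984; Drees, 1998). One of their main attractions is that they do not depend on the location and scale of the data.

This invariance matters most when the data come from many sources. Regional frequency analysis rests on the hope that many short records with a common shape can replace one long record (Hosking and Wallis, 1997). We study the model
$$Y_{ij}=\mu_i+\sigma_iX_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{1.2}$$
where the $X_{ij}$ are independent with d.f. $F$, and $\mu_i\in\mathbb R$ and $\sigma_i>0$ are arbitrary and unknown. The size $m$ is fixed and $n\to\infty$.

The theory of pooled tail estimators lets every sample grow (Chen, Li and Zhou, 2022; Daouia, Padoan and Stupfler, 2024). For fixed $m$, an average of within-sample estimates retains the bias of a single one. An older literature, going back to a question of Kolmogorov, gives conditions under which the type of $F$ can be reconstructed from small samples, together with stability bounds in the Lévy distance (Zinger and Kagan, 1977; Zinger, 1981). We know of no earlier optimal rate for $\gamma$ in (1.2) with $m$ fixed.

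Our main result is that, under Condition 3.1 below and with the sign of $\gamma$ given if $m=3$, the minimax rate is
$$n^{-\beta/(2\beta+\kappa)},\qquad
\kappa=\begin{cases}\max\{1,\,2-(m-2)\gamma\},&\gamma>0,\\ \max\{2,\,4+\gamma\},&\gamma<0,\end{cases} \tag{1.3}$$
with $n$ replaced by $n/\log n$ if $\gamma=1/(m-2)$ or $\gamma=-2$. For a heavy tail, short records therefore give the rate of one long record if and only if $m>2+1/\gamma$. For a bounded tail they never do, and the rate is the same for every fixed $m$. The case $\gamma=0$ is not treated.

Several ingredients are borrowed. The weights (1.1), and their use to cancel bias terms, come from Segers (2005). Reading an exponent from the logarithm of a wavelet energy is familiar from long-memory estimation (Abry and Veitch, 1998). Differences of replicates are used to produce squared transforms in deconvolution (Delaigle, Hall and Meister, 2008). For $\gamma>1/(m-2)$, the reason why a ratio of spacings inherits the tail of $F$ is essentially the lemma of Breiman (1965). The lower bounds combine the Hunt–Stein argument with two-point perturbations in the manner of Hall and Welsh (1984).

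Section 2 defines the estimators, and Section 3 gives their error bounds and limit law. The minimax rate is established in Section 4. Section 5 shows what goes wrong with samples of size three. The proofs are collected in Appendices A and B.

## 2 Description of the Estimators

What trace does the tail leave in a small sample once location and scale are removed?

Put $\alpha=1/|\gamma|$ and let $u$ be large. If $\gamma>0$, then with probability of order $u^{-\alpha}$ one observation is of size $u$. After rescaling, the other $m-1$ observations look tied to within $1/u$. Such a near tie also occurs by chance, with probability of order $u^{-(m-2)}$. If $\gamma<0$, two observations fall within $1/u$ of the endpoint with probability of order $u^{-2\alpha}$, while a chance near tie of two observations has probability of order $u^{-1}$. Accordingly, set
$$(\theta,d)=(\alpha,\,m-2)\quad\text{if }\gamma>0,\qquad (\theta,d)=(2\alpha,\,1)\quad\text{if }\gamma<0. \tag{2.1}$$
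If $\theta>d$, almost all near ties are due to chance. But chance ties have a smooth density, so an oscillating kernel removes them from the mean.

Let $\phi$ be the Legendre polynomial of degree $J$ on $[0,1]$, normalized by $\int\phi^2=1$ and extended by zero. Define $\psi$ by
$$\psi(v-v')=\int_{\mathbb R}\phi(v-s)\phi(v'-s)\,ds. \tag{2.2}$$
The function $\psi$ is even and continuous, vanishes outside $(-1,1)$, and satisfies $|\psi|\le\psi(0)=1$. Both $\phi$ and $\psi$ are orthogonal to the polynomials of degree less than $J$. For $K\ge1$ and $x\in\mathbb R^m$, let
$$H_u^+(x)=\mathbf 1\{x_1>x_2\}\;\psi\Big(u\,\frac{x_3-x_2}{x_1-x_2}\Big)\prod_{j=4}^m\mathbf 1\{u|x_j-x_2|\le K(x_1-x_2)\},$$
$$H_u^-(x)=\mathbf 1\{x_1<x_2\wedge x_3\}\;\psi\Big(u\log\frac{x_3-x_1}{x_2-x_1}\Big).$$
Both functions are location and scale invariant. With $Y_i=(Y_{i1},\dots,Y_{im})$, write
$$\widehat S^\pm(u)=\frac1n\sum_{i=1}^nH_u^\pm(Y_i),\qquad S^\pm(u)=E\,\widehat S^\pm(u).$$

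For an integer $B\ge0$, let $\lambda$ put mass $\lambda_k$ at $2^{-k}$, where
$$\sum_{k=0}^{B+1}\lambda_kz^k=\frac{z-1}{\log2}\prod_{j=1}^B\frac{z-2^j}{1-2^j}.$$
Then (1.1) holds, and $\int t^{-j}\lambda(dt)=0$ for $j=1,\dots,B$. We adopt the conventions $\log x=0$ for $x\le0$ and $1/0=0$.

**Definition 2.1** *The estimators of a positive and of a negative index are*
$$\widehat\gamma^{\,+}_{n,u}=\frac1{\widehat\theta^{\,+}_{n,u}},\qquad \widehat\gamma^{\,-}_{n,u}=-\frac2{\widehat\theta^{\,-}_{n,u}},\qquad\text{where}\quad \widehat\theta^{\,\pm}_{n,u}=\int\log\widehat S^\pm(tu)\,\lambda(dt).$$

Their distributions do not depend on the $\mu_i$ and $\sigma_i$.

**Example 2.2** For $B=0$ we get $\widehat\theta_{n,u}=(\log2)^{-1}\log\{\widehat S(u/2)/\widehat S(u)\}$. This is Pickands's formula, with signed counts of near ties in place of spacings.

## 3 Large Sample Properties

### 3.1 Regularity Conditions

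Fix $m\ge3$, $\beta>0$, $\alpha_0>1$, $0<\eta\le1$, $L\ge1$, and nonnegative integers
$$J\ge2+\alpha_0(3+2\beta+2/\beta),\qquad B\ge\alpha_0\beta-1. \tag{3.1}$$
We call these the *fixed constants*. Put $\Gamma_+=[1/\alpha_0,\alpha_0]$, $\Gamma_-=-\Gamma_+$ and $b=\alpha\beta$. For $\gamma\neq0$, let $\mathcal F(\gamma)$ be the class of d.f.s satisfying the following condition. Only the type of $F$ matters in (1.2), so the placing of the endpoints is a normalization.

**Condition 3.1** *The d.f. $F$ has a density $f$ that vanishes outside an interval $(x_-,x_+)$, and there is $c_F\in[1/L,L]$ such that the following hold.*

(i) *Right tail. If $\gamma>0$, then $x_+=\infty$ and*
$$|f(x)-c_Fx^{-\alpha-1}|\le Lx^{-\alpha-1-b}\quad\text{for }x\ge2.$$
*If $\gamma<0$, then $x_+=0$ and*
$$|f(-x)-c_Fx^{\alpha-1}|\le Lx^{\alpha-1+b}\quad\text{for }0<x\le1/2.$$

(ii) *Smoothness. On $(x_-,x_+)$ the density is $J$ times continuously differentiable and, with $\ell(x)=\min\{1+|x|,\,x-x_-,\,x_+-x\}$,*
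$$|f^{(j)}(x)|\le L\,\ell(x)^{-1-j}\min\{\ell(x),1/\ell(x)\}^{\eta},\qquad j=0,\dots,J.$$

(iii) *Left tail. If $\gamma>0$, then $x_-=-\infty$. If $\gamma<0$, then $x_-\in\{-1,-\infty\}$ and $\int|x|^Jf(x)\,dx\le L$.*

**Remark 3.2** Part (i) is the usual second-order bound with $\rho=-\beta$. For $\gamma>0$ the density may vanish on a half-line, provided it does so smoothly. For suitable constants, the condition covers the types of all extreme value distributions with $\gamma\ne0$, all Student and Beta distributions, and the generalized Pareto distributions with $\gamma<0$. The Pareto density, which has a jump, is addressed in Remark A.1.

### 3.2 Error Bounds

From now on, an omitted superscript is the sign of $\gamma$. Put $h_a(u)=\int_1^ux^{a-1}dx$ and
$$N(u)=u^{-\theta}h_{\theta-d}(u)=u^{-d}h_{d-\theta}(u),\qquad k_n(u)=\frac{n\,u^{-2\theta}}{N(u)}=\frac{n\,u^{-\theta}}{h_{\theta-d}(u)}.$$
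The quantity $k_n(u)$ takes over the role of the number of upper order statistics. We write $\lesssim$ for inequality up to a positive constant factor, and $\asymp$ if this holds in both directions. The constant $K$ is taken large enough in terms of the fixed constants, and is then held fixed.

**Theorem 3.3** *Uniformly in $\gamma\in\Gamma_+\cup\Gamma_-$ and $F\in\mathcal F(\gamma)$, as $u\to\infty$,*
$$S(u)=u^{-\theta}\Big\{\sum_{0\le j<b}c_ju^{-j}+O(u^{-b})\Big\},\qquad P(H_u\ne0)\lesssim N(u),$$
*where the $c_j$ depend on $F$ but not on $u$, and satisfy $c_0\asymp1$ and $|c_j|\lesssim1$.*

**Corollary 3.4** *There is a constant $C$ such that, for all $\gamma\in\Gamma_+\cup\Gamma_-$, $F\in\mathcal F(\gamma)$, $n\ge1$, $u\ge C$ and $0<x\le1/C$,*
$$P\big\{|\widehat\gamma_{n,u}-\gamma|>C(u^{-b}+x)\big\}\le\frac{C}{x^2k_n(u)}.$$

In particular, the estimator is consistent whenever $u\to\infty$ and $k_n(u)\to\infty$.

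### 3.3 Asymptotic Normality

A standard error is given by
$$\widehat s_{n,u}=\Big|\frac{\widehat\gamma_{n,u}}{n\,\widehat\theta_{n,u}}\Big|\,\Big(\sum_{i=1}^n\widehat Z_i^{\,2}\Big)^{1/2},\qquad \widehat Z_i=\int\frac{H_{tu}(Y_i)}{\widehat S(tu)}\,\lambda(dt).$$

**Theorem 3.5** *Let $\gamma\in\Gamma_+\cup\Gamma_-$ and $F\in\mathcal F(\gamma)$. Suppose that $u=u(n)\to\infty$, $k_n(u)\to\infty$ and $k_n(u)u^{-2b}\to0$. Then $(\widehat\gamma_{n,u}-\gamma)/\widehat s_{n,u}$ converges weakly to the standard normal law, and $\widehat s_{n,u}$ is of exact order $k_n(u)^{-1/2}$ in probability.*

## 4 Optimal Rates and an Adaptive Procedure

How should $u$ be chosen, and can any other method do better?

The function $u^{2b+\theta}h_{\theta-d}(u)$ increases from $0$ to $\infty$ on $(1,\infty)$. Hence the equation $k_n(u)=u^{2b}$ has a unique solution $u_n(\gamma)>1$. Put
$$r_n(\gamma)=u_n(\gamma)^{-b}.$$
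According as $\theta<d$, $\theta=d$ or $\theta>d$, the function $h_{\theta-d}(u)$ is of order $1$, $\log u$ or $u^{\theta-d}$. So, for each fixed $\gamma$, the sequence $r_n(\gamma)$ has the order stated in (1.3), including the logarithm at the break points.

Both the choice of estimator and the choice of $u$ depend on $\gamma$. A fourth observation settles the first choice. For $m\ge4$, put $H_u^0(x)=H_u^-(x)\mathbf 1\{x_4<x_1\}$, and define $\widehat S^0$ and $S^0$ as before.

**Proposition 4.1** *Let $m\ge4$, and let $u_0$ be large enough in terms of the fixed constants. Declare $\gamma$ negative if*
$$\widehat S^0(u_0)-u_0^{-\eta/4}\,\widehat S^-(u_0)>u_0^{1-J},$$
*and positive otherwise. For some $c>0$, the probability of a wrong decision is at most $e^{-cn}$ for all $\gamma\in\Gamma_+\cup\Gamma_-$ and $F\in\mathcal F(\gamma)$.*

The adaptive estimator $\widehat\gamma_n$ is computed in three steps, after dividing the $n$ samples into two halves.

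1. If $m\ge4$, determine the sign from the first half by Proposition 4.1. If $m=3$, the sign is given.
2. Apply Definition 2.1 to the first half with $u=n^{1/(8\alpha_0)}$. Project the result onto $\Gamma_+$ or $\Gamma_-$, according to the sign, and call it $\overline\gamma$.
3. Apply Definition 2.1 to the second half with $u=u_n(\overline\gamma)$.

**Theorem 4.2** *Let $\Gamma=\Gamma_+\cup\Gamma_-$ if $m\ge4$, and let $\Gamma$ be one of $\Gamma_+$ and $\Gamma_-$ if $m=3$. Then*
$$\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup_{\gamma\in\Gamma}\ \sup_{F\in\mathcal F(\gamma)}\ \sup_{(\mu_i,\sigma_i)}P\big\{|\widehat\gamma_n-\gamma|>x\,r_n(\gamma)\big\}=0.$$

The matching lower bound is local, and it applies to all estimators, invariant or not. Write $\gamma(F)$ for the index of $F$.

**Theorem 4.3** *Let $m\ge3$, $\beta>0$, $J\ge1$ and $\gamma\ne0$. Let $\eta\le1\wedge\alpha$ and let $L$ be sufficiently large. There are $c>0$ and $\gamma_n=\gamma+O(r_n(\gamma))$ such that every sequence of estimators $T_n$ satisfies*
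$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal F(\gamma)\cup\mathcal F(\gamma_n)}\ \sup_{(\mu_i,\sigma_i)}P\big\{|T_n-\gamma(F)|\ge c\,r_n(\gamma)\big\}\ge\frac14.$$

**Remark 4.4** Take $\beta=1$, as for the extreme value distributions, so that one long sample gives the rate $n^{-1/3}$. For $\gamma=0.1$, samples of size $13$ give the same rate, samples of size $12$ give $(n/\log n)^{-1/3}$, and samples of size $4$ give $n^{-1/3.8}$. For $\gamma=-0.2$, every fixed size gives $n^{-1/5.8}$.

**Remark 4.5** For $\gamma<0$, the proof of Theorem 4.3 also applies when all the $\sigma_i$ are known. The whole loss in rate is caused by the unknown locations.

**Remark 4.6** The procedure adapts to $\gamma$, but it uses the fixed constants, $\beta$ included. The results concern rates. We make no claim about optimal constants or about performance at moderate $n$.

## 5 Samples of Size Three

Is the fourth observation really needed to find the sign? Apart from the ranks, the maximal invariant of three observations is the Pickands ratio of their two spacings, or equivalently
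$$W=\frac{X_{2,3}-X_{1,3}}{X_{3,3}-X_{1,3}},$$
where $X_{1,m}\le\dots\le X_{m,m}$ denote the order statistics of a sample of size $m$. By (2.1), the indices $1/\nu$ and $-2/\nu$ have the same exponent $\theta=\nu$. This coincidence extends to an exact identity.

**Theorem 5.1** *For every $\nu>0$, the ratio $W$ has the same law under the Student distribution with $\nu$ degrees of freedom as under the Beta$(\nu/2,\nu/2)$ distribution.*

For instance, $W$ is uniform under the Student-$t_2$ distribution. The Student-$t_{10}$ and Beta$(5,5)$ distributions, which both occur in the simulations of Segers (2005) and have indices $0.1$ and $-0.2$, are another such pair.

**Corollary 5.2** *Let $m=3$, and let $F$ range over the two distributions in Theorem 5.1. For every $n$ and every estimator $T_n$,*
$$\max_F\ \sup_{(\mu_i,\sigma_i)}P\big\{|T_n-\gamma(F)|\ge3/(2\nu)\big\}\ge1/2.$$

Both types satisfy Condition 3.1 with $\beta=2/\nu$ and suitable $L$ and $\eta$. So the restriction on $\Gamma$ for $m=3$ in Theorem 4.2 cannot be dropped in general.

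## A Proofs

Here $X,X_1,X_2,\dots$ are independent with d.f. $F$, and $\langle y\rangle=1+|y|$. Except in the proof of Theorem 5.1, implied constants depend only on the fixed constants and $K$. For $u\ge2$ we shall use
$$N(2u)\asymp N(u),\qquad u^{-d}+u^{-\theta}\lesssim N(u)\lesssim1.$$

**Proof of Theorem 3.3 for $\gamma>0$.** Put
$$G(s,y)=E\psi(s(X-y))\cdot P(s|X-y|\le K)^{m-3}.$$
Conditioning on $X_2=y$ and $X_1=y+x$ gives
$$S^+(u)=\int f(y)\int_0^\infty f(y+x)\,G(u/x,y)\,dx\,dy.$$
We have
$$|E\psi(s(X-y))|\lesssim(1+s\langle y\rangle)^{-J},\qquad P(s|X-y|\le K)\lesssim(1+s\langle y\rangle)^{-1}, \tag{A.1}$$
and the first constant does not depend on $K$. Indeed, both bounds are trivial for bounded $s\langle y\rangle$. Otherwise only values with $|X-y|\le\langle y\rangle/2$ contribute, and there $|f^{(j)}|\lesssim\langle y\rangle^{-1-j}$. The second bound follows at once. The first follows from Taylor's formula and the vanishing moments of $\psi$.

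By (A.1), the region $x<4\langle y\rangle$ contributes $O(u^{-J})$ to $S^+(u)$. On its complement, Condition 3.1(i) gives
$$f(y+x)=c_Fx^{-\alpha-1}\Big\{\sum_{0\le j<b}\binom{-\alpha-1}{j}(y/x)^j+O\big((\langle y\rangle/x)^b\big)\Big\}.$$
Substitute $s=u/x$. Since $J\ge\alpha+b+1$,
$$\langle y\rangle^j\int_0^\infty s^{\alpha+j-1}|G(s,y)|\,ds\lesssim1\qquad\text{for real }j\in[0,b].$$
The remainder therefore contributes $O(u^{-\alpha-b})$. In each main term, adding the range $s>u/(4\langle y\rangle)$ costs $O(u^{-J})$. This proves the expansion, with bounded coefficients and
$$c_0=c_F\int f(y)\int_0^\infty s^{\alpha-1}G(s,y)\,ds\,dy.$$

To bound $c_0$ from below, first omit the second factor of $G$. The double integral becomes $\int_0^\infty s^{\alpha-1}E\psi(s(X_1-X_2))\,ds$. By (2.2),
$$E\psi(s(X_1-X_2))=\int\{E\phi(sX-t)\}^2dt\ge0.$$
The classes are uniformly tight by Condition 3.1(ii), so this expectation exceeds $1/2$ on a fixed interval $(0,s_0]$. The integral is thus at least $s_0^\alpha/(2\alpha)$. Restoring the second factor changes it by at most
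$$C\int_0^\infty s^{\alpha-1}(1+s)^{-J}P(s|X_1-X_2|>K)\,ds,$$
with $C$ independent of $K$. This tends to zero uniformly as $K\to\infty$. Hence $c_0\asymp1$ for a large fixed $K$.

Finally, $(X_1-X_2)/\langle X_2\rangle\le1+(X_1\vee0)$. The second bound in (A.1) therefore yields
$$P(H_u^+\ne0)\lesssim E\min\Big\{1,\frac{1+(X\vee0)}u\Big\}^d\lesssim u^{-d}+u^{-d}h_{d-\alpha}(u)+u^{-\alpha}\lesssim N(u).\qquad\square$$

**Remark A.1** Suppose that $(m-2)\gamma>1+\beta$, and replace $\psi$ in $H_u^+$ by the indicator of $[-1,1]$. Then $0\le G(s,y)\lesssim(1+s\langle y\rangle)^{-d}$ follows from the case $j=0$ of the bound in Condition 3.1(ii) alone. Since $d>\alpha+b$, the proof above goes through for each fixed $\gamma$ with $d$ in place of $J$. In this range Theorem 3.3 and Corollary 3.4 need no smoothness, and they cover the Pareto distribution.

**Proof of Theorem 3.3 for $\gamma<0$.** Let $D_u(x)=E(H_u^-\mid X_1=x)$. For any $z>0$, the variable $V=\log\{z/(X-x)\}$, defined on $\{X>x\}$, has the subprobability density
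$$g(v)=\xi f(x+\xi),\qquad \xi=ze^{-v}.$$
By (2.2), whatever the sign of $\gamma$,
$$D_u(x)=\int A(s)^2\,ds\ge0,\qquad A(s)=\frac1u\int_0^1\phi(v)\,g\Big(\frac{s+v}u\Big)dv. \tag{A.2}$$
Since $d/dv=-\xi\,d/d\xi$, Condition 3.1(ii) gives, with $\ell=\ell(x+\xi)$,
$$|g^{(j)}(v)|\lesssim\min(\ell,1/\ell)^\eta\sum_{i=0}^j(\xi/\ell)^{1+i},\qquad j\le J. \tag{A.3}$$

Now let $\gamma<0$ and take $z=-x$. Then $g$ vanishes on $(-\infty,0)$. For $v>0$ we have $x+\xi-x_->\xi$ and $|x+\xi|=\xi(e^v-1)$, so that $\ell\ge\xi(v\wedge1)$. Consequently
$$|g^{(j)}(v)|\lesssim v^{-1-j}\quad(0<v\le1),\qquad |g^{(j)}(v)|\lesssim e^{-\eta v}\quad(v\ge1). \tag{A.4}$$
For the second bound, use $(\xi/\ell)\ell^\eta\le\xi^\eta$ if $z\le1$. If $z>1$, then $x_-=-\infty$ and $\xi/\ell=1/(e^v-1)$.

For $0<v\le1$, put $\zeta=z(1-e^{-v})$. We claim that $|f(-\zeta)-c_F\zeta^{\alpha-1}|\lesssim\zeta^{\alpha-1+b}$. For $\zeta\le1/2$ this is Condition 3.1(i). For $\zeta>1/2$ it holds because $\ell\ge\zeta/2$, whence $f(-\zeta)\le2L/\zeta$. Expanding $e^{-v}(1-e^{-v})^{\alpha-1}$, we obtain
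$$g(v)=c_Fz^\alpha\sum_{0\le j<b}a_jv^{\alpha-1+j}+O\big(\langle z\rangle^{\alpha+b}v^{\alpha-1+b}\big),\qquad0<v\le1, \tag{A.5}$$
where $a_0=1$ and the $a_j$ are bounded and depend only on $\alpha$.

Split the integral in (A.2) at $R=u^{b/(2\alpha+2b)}$. For $s>R$, Taylor's formula and (A.4) give $|A(s)|\lesssim s^{-1-J}+u^{-1-J}e^{-\eta s/u}$. Thus
$$\int_R^\infty A(s)^2ds\lesssim R^{-2J}=u^{-J\beta/(1+\beta)}\le u^{-2\alpha-b},$$
by (3.1). For $s<-1$ we have $A(s)=0$. For $-1\le s\le R$ and large $u$, (A.5) gives
$$u^\alpha A(s)=c_Fz^\alpha\sum_{0\le j<b}a_ju^{-j}w_j(s)+O\big(\langle z\rangle^{\alpha+b}u^{-b}(2+s)^{\alpha+b-1}\big),$$
where $w_j(s)=\int_0^1\phi(v)(s+v)^{\alpha-1+j}\mathbf 1\{s+v>0\}\,dv$. The vanishing moments of $\phi$ imply $|w_j(s)|\lesssim(2+s)^{\alpha+b-1-J}$.

Square and integrate, using $J\ge2\alpha+2b$. Apart from a factor $\langle z\rangle^{2\alpha+2b}$, there are three errors:

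- the cross term is $O(u^{-b})$;
- the squared remainder is $O(u^{-2b}R^{2\alpha+2b})=O(u^{-b})$;
- extending the integrals of $w_jw_k$ beyond $R$ costs $O(R^{2\alpha+2b-2J})=O(u^{-b})$.

Hence
$$u^{2\alpha}D_u(-z)=c_F^2z^{2\alpha}\sum_{0\le j,k<b}a_ja_ku^{-j-k}\int w_jw_k+O\big(\langle z\rangle^{2\alpha+2b}u^{-b}\big). \tag{A.6}$$
Since $S^-(u)=ED_u(X)$, Condition 3.1(iii) yields the expansion, with $c_0=c_F^2\,E|X|^{2\alpha}\int w_0^2$. The last factor is bounded away from zero, because $\phi$ has constant sign and is bounded away from zero near $1$. By Condition 3.1(i), there is a fixed $z_0>0$ such that
$$f(-z)\asymp z^{\alpha-1}\quad\text{and}\quad F(-z)\ge1/2\qquad\text{for }0<z\le z_0. \tag{A.7}$$
Thus $E|X|^{2\alpha}\asymp1$ and $c_0\asymp1$.

Finally, let $p_k=\int_{k/u}^{(k+1)/u}g$. Given $X_1=-z$, the event $H_u^-\ne0$ requires two independent copies of $V$ to lie within $1/u$ of each other. By (A.4) and (A.5), its probability is at most
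$$3\sum_{k\ge0}p_k^2\lesssim\langle z\rangle^{2\alpha+2b}\Big\{u^{-2\alpha}\sum_{0\le k\le u}(k+1)^{2\alpha-2}+u^{-1}\Big\}\lesssim\langle z\rangle^{2\alpha+2b}N(u).$$
Taking expectations completes the proof. $\square$

**Proof of Corollary 3.4.** By Theorem 3.3 there are bounded $c_j'$ such that, at each atom $t$ of $\lambda$,
$$\log S(tu)=\log(c_0u^{-\theta})+\theta\log(1/t)+\sum_{1\le j<b}c_j'(tu)^{-j}+O(u^{-b}).$$
Since $b\le B+1$, it follows that $\int\log S(tu)\,\lambda(dt)=\theta+O(u^{-b})$. Moreover $|H_u|\le1$, so $\widehat S(tu)/S(tu)$ has mean $1$ and variance $O(1/k_n(u))$. Apply Chebyshev's inequality at each atom, and note that $\gamma$ is a Lipschitz function of $\theta$ near the true value. $\square$

**Proof of Theorem 3.5.** Write $k=k_n(u)$ and $Z_i=\int H_{tu}(Y_i)S(tu)^{-1}\lambda(dt)$. The preceding proof gives
$$\widehat\theta_{n,u}-\theta=\frac1n\sum_{i=1}^nZ_i+O(u^{-b})+O_p(1/k),$$
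and both remainders are $o_p(k^{-1/2})$. We have $EZ_1=0$, $|Z_1|\lesssim u^\theta$ and $EZ_1^2\lesssim u^{2\theta}N(u)$.

The last bound is sharp. To see this, let $u'=2^{-B-1}u$, and choose an interval $I\subset(1/2,1)$ on which $|\psi|$ is bounded away from zero. This is possible because $\phi(0)\phi(1)\ne0$. Let $\mathcal E$ be the event that all indicators in $H_{u'}$ equal one and the argument of $\psi$ lies in $I$. On $\mathcal E$ only the smallest atom of $\lambda$ contributes, so $|Z_1|\gtrsim u^\theta$.

If $\gamma>0$, restrict $X_2$ to a fixed unit interval far in the right tail, and $X_1-X_2$ to $[1,u']$. This gives
$$P(\mathcal E)\gtrsim\int_1^{u'}(x/u)^dx^{-\alpha-1}dx\asymp N(u).$$
If $\gamma<0$, restrict $-X_1$ to $[z_0/2,z_0]$. Then $g(v)\gtrsim v^{\alpha-1}$ on $(0,1]$ by (A.7), and
$$P(\mathcal E)\gtrsim u^{-1}\int_{1/u}^{1/2}v^{2\alpha-2}dv\asymp N(u).$$

Thus $EZ_1^2/n\asymp1/k$ and $\max_iZ_i^2/(nEZ_1^2)\lesssim1/\{nN(u)\}\lesssim1/k\to0$. Lindeberg's theorem applies, and $\sum_iZ_i^2/(nEZ_1^2)\to1$ in probability. Furthermore,
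$$\sum_i(\widehat Z_i-Z_i)^2=O_p\big(k^{-1}u^{2\theta}\,nN(u)\big)=o_p(nEZ_1^2).$$
The identity $\widehat\gamma_{n,u}-\gamma=-\gamma(\widehat\theta_{n,u}-\theta)/\widehat\theta_{n,u}$ finishes the proof. $\square$

**Proof of Proposition 4.1.** We have $S^0(u)=E\{D_u(X)F(X)\}$. If $\gamma<0$, then (A.6) and (A.7) show that $S^0(u)\asymp S^-(u)\asymp u^{-2\alpha}$. Since $J\ge2\alpha+2$, for large $u$,
$$S^0(u)-u^{-\eta/4}S^-(u)\ge2u^{1-J}.$$

Let $\gamma>0$ and $x\ge-\sqrt u$. In (A.3) we now have $\ell=\langle x+\xi\rangle$ and $\xi/\ell\le1+\sqrt u$, so
$$|g^{(J)}(v)|\lesssim u^{J/2}\,\xi\,\langle x+\xi\rangle^{-1-\eta}.$$
The right side has integral $O(u^{J/2})$ with respect to $v$, and supremum $O(u^{(J+1)/2})$. By (A.2) and Taylor's formula with integral remainder,
$$D_u(x)\lesssim u^{-1-2J}\int|g^{(J)}|^2\lesssim u^{-J}.$$
For $x<-\sqrt u$ we use $D_u(x)\ge0$ and $F(x)\lesssim u^{-\eta/2}$. Together these give $S^0(u)\lesssim u^{-J}+u^{-\eta/2}S^-(u)$. As $S^-(u)\ge0$, for large $u$,
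$$S^0(u)-u^{-\eta/4}S^-(u)\le u^{1-J}/2.$$
Fix $u=u_0$ so that both conclusions hold, and apply Hoeffding's inequality. $\square$

**Proof of Theorem 4.2.** By Proposition 4.1 it suffices to treat the procedure that is given the correct sign. For $u=n^{1/(8\alpha_0)}$ we have $k_n(u)\gtrsim n^{1/2}$. Corollary 3.4 then shows that $|\overline\gamma-\gamma|\le1/\log n$ with probability tending to one, uniformly.

The number $s=\log u_n(\gamma)$ solves $\Phi(\alpha,s)=\log n$, where
$$\Phi(\alpha,s)=(2b+\theta)s+\log\int_0^se^{(\theta-d)y}dy.$$
Hence $s\asymp\log n$ uniformly. Also $\partial_s\Phi\ge1/\alpha_0$ and $|\partial_\alpha\Phi|\le(2\beta+4)s$, so that $|ds/d\alpha|\lesssim\log n$. On the event above, $u=u_n(\overline\gamma)$ therefore satisfies $u\asymp u_n(\gamma)$. Consequently $u^{-b}\asymp r_n(\gamma)$ and $k_n(u)\asymp r_n(\gamma)^{-2}$. Apply Corollary 3.4 to the second half, conditionally on the first. $\square$

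**Proof of Theorem 5.1.** In both families, the expectation of a bounded measurable function of $W$ is analytic in $\nu>0$. So we may assume $\nu\ge10$. Take $f(x)\propto(1-x^2)_+^{\nu/2-1}$ in the Beta case and $f(x)\propto(1+x^2)^{-(\nu+1)/2}$ in the Student case. Both densities satisfy Pearson's equation $(Qf)'=\tau xf$, with
$$(Q,\tau)=(x^2-1,\ \nu)\qquad\text{and}\qquad(Q,\tau)=(x^2+1,\ 1-\nu),$$
respectively. In both cases $\tau(\tau-1)=\nu(\nu-1)$.

For $x,z\ge0$, let $p_0$, $p_1$ and $p_2$ be the integrals of $1$, $y$ and $Q(y)$ against $6f(y-x)f(y)f(y+z)\,dy$. These functions and their first two derivatives are continuous and $O((1+x+z)^{-11})$, which justifies the operations below. Apply Pearson's equation to the first and to the third factor, using $Q(y+a)=Q(y)+2ay+a^2$. Apply it to the second factor after an integration by parts. The results are
$$\begin{aligned}
\partial_xp_2&=(2x\partial_x+2-\tau)p_1-x(x\partial_x+2-\tau)p_0,\\
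\partial_zp_2&=-(2z\partial_z+2-\tau)p_1-z(z\partial_z+2-\tau)p_0,\\
\partial_xp_2-\partial_zp_2&=\tau p_1.
\end{aligned}$$

Write $(x,z)=(tw,t(1-w))$ and $\omega=w(1-w)$. Then $x\partial_x=\omega\partial_w+wt\partial_t$ and $z\partial_z=-\omega\partial_w+(1-w)t\partial_t$. The density of $W$ is the bounded function $q(w)=\int_0^\infty tp_0\,dt$. Let $r$, $I_1$ and $I_2$ be the integrals of $p_1$, $\partial_xp_2$ and $\partial_zp_2$ over $t>0$. The first two identities give
$$\begin{aligned}
I_1&=2\omega r'+(2-2w-\tau)r-w\{\omega q'+(2-2w-\tau)q\},\\
I_2&=2\omega r'-(2w-\tau)r+(1-w)\{\omega q'-(2w-\tau)q\}.
\end{aligned}$$
The third gives $I_1-I_2=\tau r$. Also $wI_1+(1-w)I_2=\int_0^\infty\partial_tp_2\,dt=-p_2(0,0)$. These two relations read
$$(2-3\tau)r=\omega q'+\tau\omega'q,$$
$$2\omega r'+\tau\omega'r+\omega\omega'q'+\{\tau(1-2\omega)-2\omega\}q=-p_2(0,0).$$
Multiply the second by $2-3\tau$ and eliminate $r$, using $\omega''=-2$ and $(\omega')^2=1-4\omega$. We find
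$$\omega(\omega q)''-\nu(\nu-1)(1-\omega)q=\tfrac12(3\tau-2)\,p_2(0,0).$$

The operator on the left is the same for both distributions, and the right side is a constant. Hence some nontrivial linear combination $q_*$ of the two densities solves the homogeneous equation. The function $y=\omega q_*$ vanishes at $0$ and $1$ and satisfies $y''=\nu(\nu-1)(1-\omega)\omega^{-2}y$. It can have neither a positive maximum nor a negative minimum, so $q_*=0$. The two probability densities are proportional, and therefore equal. $\square$

## B Proof of Theorem 4.3

For general $m$, let $W$ be the vector with coordinates $(X_{j,m}-X_{1,m})/(X_{m,m}-X_{1,m})$, $2\le j\le m-1$. Write $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The first lemma is the Hunt–Stein reduction (see Lehmann and Romano, 2005, Chapter 8). Together with Theorem 5.1, it also proves Corollary 5.2.

**Lemma B.1** *Let $F_0$ and $F_1$ be continuous d.f.s with indices $\gamma_0$ and $\gamma_1$, under which $W$ has laws $Q_0$ and $Q_1$. Every estimator $T_n$ satisfies*
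$$\max_{k=0,1}\ \sup_{(\mu_i,\sigma_i)}P_{F_k}\big\{|T_n-\gamma_k|\ge|\gamma_1-\gamma_0|/2\big\}\ge\tfrac12\big(1-\|Q_0^n-Q_1^n\|\big).$$

*Proof.* Draw the pairs $(\mu_i,\log\sigma_i)$ independently and uniformly from $[0,e^{2R}]\times[0,R]$. An observed sample is determined by its ranks, by $W$, and by the pair
$$\big(\mu+\sigma X_{1,m},\ \log\sigma+\log(X_{m,m}-X_{1,m})\big).$$
Given the $X_j$, the law of this pair is within $e^{-R}|X_{1,m}|+|\log(X_{m,m}-X_{1,m})|/R$ of the uniform law on the rectangle. The ranks are uniform and independent of $W$. By dominated convergence, the distance between the two mixture laws of the data is at most $\|Q_0^n-Q_1^n\|+o(1)$ as $R\to\infty$. The two error probabilities of any test sum to at least one minus this distance. Apply this to the test that selects the $\gamma_k$ nearest to $T_n$. $\square$

If the scales are known, the same argument applies with only the $\mu_i$ randomized and with the spacings in place of $W$. This is the version needed for Remark 4.5.

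**Proposition B.2** *Under the assumptions of Theorem 4.3, let $0<\varepsilon\le1$, let $u$ be large, and put $\delta=\varepsilon u^{-b}$. Let $\gamma'$ have the sign of $\gamma$ and satisfy $1/|\gamma'|=\alpha+\delta$. There are $F_0\in\mathcal F(\gamma)$ and $F_1\in\mathcal F(\gamma')$ such that*
$$\chi^2(Q_1,Q_0)\lesssim\delta^2u^{-\theta}/h_{\theta-d}(u), \tag{B.1}$$
*with an implied constant that does not depend on $\varepsilon$ or $u$.*

In the proof, constants may depend on $\gamma$. Let $\Theta$ be a smooth nondecreasing function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Note that $u^\delta\to1$.

*Proof for $\gamma>0$.* Let $f_0(x)=c\,\Theta(x)x^{-\alpha-1}$, with $c$ the normalizing constant, and put
$$\widetilde f(x)=f_0(x)\exp\{-\delta\,\Theta(x/u)\log(x/u)\},\qquad f_1=\widetilde f/Z,\qquad Z=\int\widetilde f.$$
Then $Z\to1$. With $c'=cu^\delta/Z$, the ratio of $f_1(x)$ to $c'x^{-\alpha-\delta-1}$ equals $1$ for $x\ge2u$. For $2\le x\le2u$ it differs from $1$ by
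$$O\big(\delta|\log(u/x)|\big)=O(x^{-b})=O\big(x^{-(\alpha+\delta)\beta}\big).$$
The $j$th derivatives of both densities are $O(\langle x\rangle^{-\alpha-1-j})$. So Condition 3.1 holds for large $L$.

Under $f_0$, the density of $W$ on $\{0<w_1<\dots<w_d<1\}$ is
$$q_0(w)=m!\iint_{y<x}(x-y)^df_0(y)f_0(x)\prod_{j=1}^df_0\big(y+(x-y)w_j\big)\,dy\,dx.$$
Define $\widetilde q$ in the same way from $\widetilde f$. Then
$$\chi^2(Q_1,Q_0)=Z^{-2m}\operatorname{Var}_{Q_0}(\widetilde q/q_0)\lesssim\int(q_0-\widetilde q)^2/q_0,$$
and
$$0\le1-\widetilde q(W)/q_0(W)\le m\delta\,E_0\{\log_+(X_{m,m}/u)\mid W\}. \tag{B.2}$$
If $\alpha<d$, Jensen's inequality gives $\chi^2\lesssim\delta^2u^{-\alpha}$, which is (B.1).

For $\alpha\ge d$ we use two pointwise bounds. Restricting the integral to $y\in[2,3]$ and $x-y\in[1,2/w_d]$ gives
$$q_0(w)\gtrsim h_{d-\alpha}(2/w_d).$$
Next, $y+(x-y)w_d\ge1\vee xw_d$ wherever the integrand is positive. So (B.2) gives
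$$q_0(w)-\widetilde q(w)\lesssim\delta u^{d-\alpha}\,\Omega(uw_d),\qquad \Omega(s)=\int_1^\infty\frac{x^{d-\alpha-1}\log x}{(1+sx)^{\alpha+1}}\,dx.$$

If $\alpha>d$, then $q_0\gtrsim1$ and $\Omega\lesssim1$, while $\int(q_0-\widetilde q)\lesssim\delta u^{-\alpha}$ by (B.2). Thus $\chi^2\lesssim\delta^2u^{d-2\alpha}$.

If $\alpha=d$, then $q_0(w)\gtrsim\log(2/w_d)$. Moreover $\Omega(s)\lesssim\log^2(2/s)$ for $s\le1$ and $\Omega(s)\lesssim s^{-d-1}$ for $s\ge1$. Splitting the following integral at $t=u^{-1/2}$, we get
$$\chi^2\lesssim\delta^2\int_0^1\frac{\Omega(ut)^2\,t^{d-1}}{\log(2/t)}\,dt\lesssim\frac{\delta^2u^{-d}}{\log u}.$$
In both cases (B.1) holds. $\square$

*Proof for $\gamma<0$.* We describe the densities of $\zeta=-X>0$. Let
$$f_0(\zeta)=c\,\zeta^{\alpha-1}e^{-\zeta\Theta(\zeta)}.$$
Put $\Delta=1/u$ and fix an integer $M>\alpha+1$. Choose smooth functions $\varphi_0,\dots,\varphi_{M-1}$, supported in $(1/2,1)$, such that $\int v^k\varphi_j(v)\,dv=\mathbf 1\{j=k\}$ for $j,k<M$. Define
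$$g_*(v)=v^{\alpha-1}(v^\delta-1)\{1-\Theta(4v)\}-\sum_{j<M}a_j\varphi_j(v),$$
where the $a_j=O(\delta)$ are chosen so that $\int_0^1v^kg_*(v)\,dv=0$ for $k<M$. Let
$$f_1=f_0+g,\qquad g(\zeta)=c\,\Delta^{\alpha-1}g_*(\zeta/\Delta).$$
The perturbation $g$ is supported in $[0,\Delta]$. There, for large $u$,
$$|g(\zeta)|/f_0(\zeta)\le\min\{1,\ C\delta\log(e\Delta/\zeta)\}. \tag{B.3}$$
So $f_1$ is a probability density. Its ratio to $cu^\delta\zeta^{\alpha+\delta-1}$ equals $1$ on $(0,\Delta/4]$. On $[\Delta/4,1/2]$ the ratio differs from $1$ by
$$O\big(\delta\log(4e\zeta/\Delta)\big)=O(\zeta^b)=O\big(\zeta^{(\alpha+\delta)\beta}\big).$$
The $j$th derivatives of both densities are $O(\zeta^{\alpha-1-j})$ on $(0,1]$ and decay exponentially at infinity. So Condition 3.1 holds for large $L$.

Let $z=(z_2,\dots,z_m)$ with $z_j=\zeta_{j,m}-\zeta_{1,m}$, and let $p_0$ and $p_1$ be its densities under $f_0$ and $f_1$. Since $W$ is a function of $z$, it suffices to bound $D=\int(p_1-p_0)^2/p_0$. Write
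$$\Pi(y)=\prod_{j=2}^mf_0(y+z_j),\qquad\pi(y,z)=m!\,f_0(y)\Pi(y),\qquad\omega(t)=\min\Big\{1,\frac{\Delta}{t\wedge1}\Big\}^M,$$
so that $p_0(z)=\int_0^\infty\pi(y,z)\,dy$. We claim that
$$|p_1(z)-p_0(z)|\lesssim\delta\,\omega(z_2)\int_0^\Delta\log(e\Delta/y)\,\pi(y,z)\,dy. \tag{B.4}$$
For $z_2<\Delta$ this follows from (B.3). For $z_2\ge\Delta$ we have $p_1-p_0=m!\int_0^\Delta g\,\Pi$. On $[0,\Delta]$ we then have $\Pi\asymp\Pi(0)$ and $|\Pi^{(M)}|\lesssim(z_2\wedge1)^{-M}\Pi(0)$. Taylor's formula, the vanishing moments of $g$ and the bound $\int|g|\lesssim\delta\Delta^\alpha$ give (B.4).

*Case $\alpha>1/2$.* Restricting to $y\in[1,2]$ shows that $p_0(z)\gtrsim\prod_jf_0(1+z_j)$. Uniformly in $0<y\le\Delta$,
$$\int_0^\infty\frac{f_0(y+t)^2}{f_0(1+t)}\,dt\lesssim1,\qquad\int_0^\infty\omega(t)^2\,\frac{f_0(y+t)^2}{f_0(1+t)}\,dt\lesssim\Delta^{2\alpha-1}.$$
By (B.4) and Minkowski's integral inequality,
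$$D^{1/2}\lesssim\delta\,\Delta^{\alpha-1/2}\int_0^\Delta\log(e\Delta/y)f_0(y)\,dy\lesssim\delta\,\Delta^{2\alpha-1/2}.$$
Thus $D\lesssim\delta^2u^{1-4\alpha}$, which is (B.1).

*Case $\alpha<1/2$.* Let $\varrho(z)=\int_0^\Delta\pi(y,z)\,dy/p_0(z)$, so that $\varrho\le1$. On $\{\zeta_{1,m}\le\Delta\}$ we have $\omega(z_2)\lesssim\omega(\zeta_{2,m})$. For every $\alpha$, the Cauchy–Schwarz inequality in (B.4) therefore gives
$$D\lesssim\delta^2E_0\Big[\log^2(e\Delta/\zeta_{1,m})\,\mathbf 1\{\zeta_{1,m}\le\Delta\}\,\omega(\zeta_{2,m})^2\,\varrho(z)\Big]. \tag{B.5}$$
For a single observation, $E_0[\log^2(e\Delta/\zeta)\mathbf 1\{\zeta\le\Delta\}]$ and $E_0\,\omega(\zeta)^2$ are both $O(\Delta^\alpha)$. Sum over the possible labels of the two smallest observations and use independence. This gives $D\lesssim\delta^2u^{-2\alpha}$, which is (B.1).

*Case $\alpha=1/2$.* By the same argument, the events $\{\zeta_{2,m}>\Delta^{1/2}\}$ and $\{\zeta_{3,m}\le\Delta^{1/4}\}$ contribute $O(\Delta^{M+1/2})$ and $O(\Delta^{9/8})$ to the expectation in (B.5). On the remaining part, $z_2\le\Delta^{1/2}$ and $z_3\ge\Delta^{1/4}/2$. There $f_0(y+z_j)\asymp f_0(z_j)$ for $j\ge3$ and $y\le\Delta^{1/4}$, so that
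$$\varrho(z)\lesssim\frac{\int_0^\Delta\{y(y+z_2)\}^{-1/2}dy}{\int_{\Delta^{1/2}}^{\Delta^{1/4}}\{y(y+z_2)\}^{-1/2}dy}\lesssim\frac{\log(e+\Delta/z_2)}{\log u}.$$
After rescaling by $\Delta$, this part of the expectation is at most a constant times
$$\frac{\Delta}{\log u}\int_0^1\int_v^\infty\log^2(e/v)\,\log\Big(e+\frac1{v'-v}\Big)\frac{\min(1,1/v')^{2M}}{\sqrt{vv'}}\,dv'\,dv.$$
The double integral is finite. Hence $D\lesssim\delta^2/(u\log u)$, which is (B.1). $\square$

**Proof of Theorem 4.3.** Apply Proposition B.2 with $u=u_n(\gamma)$, and let $\gamma_n=\gamma'$. Then $\delta=\varepsilon r_n(\gamma)$ and $|\gamma_n-\gamma|\sim\gamma^2\varepsilon r_n(\gamma)$. By (B.1),
$$n\chi^2(Q_1,Q_0)\le C\delta^2k_n(u)=C\varepsilon^2.$$
Therefore $4\|Q_0^n-Q_1^n\|^2\le\{1+\chi^2(Q_1,Q_0)\}^n-1\le e^{C\varepsilon^2}-1$. For a small fixed $\varepsilon$ the distance is at most $1/2$, and Lemma B.1 gives the theorem with $c=\gamma^2\varepsilon/4$. $\square$
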